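# The Cost of Shallow Classification of GMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many nodes a network with one hidden layer needs in order to classify a Gaussian mixture model (GMM) in $\mathbb R^n$ with polynomially many well-conditioned components. Under the hinge, logistic or square loss, the worst-case answer is $\exp(n^{1/2+o(1)})$. For the lower bound, we give a mixture of $O(\sqrt n)$ spherical Gaussians that two hidden layers classify almost perfectly with $O(n)$ nodes. On this mixture, one hidden layer with $e^{c\sqrt n}$ nodes is asymptotically no better than a constant under every convex loss, whatever its weights and activation functions. For the upper bound, we show that $\exp(\sqrt n\,\mathrm{polylog}\,n)$ ReLU nodes in one layer approach the Bayes risk and the Bayes error of every such GMM.

## 1 Introduction

Is depth needed to classify data drawn from a natural distribution? Jalali, Nuzman and Saniee (2019) proposed GMMs as a test case. They showed that two hidden layers approximate the discriminant functions of a GMM with $O(n)$ nodes. They also showed that one hidden layer needs $e^{\Omega(n)}$ nodes, or coefficients of that size, to approximate a single Gaussian density.

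This leaves the question about classification open, because a classifier need not approximate any density. For example, the Bayes rule for two Gaussians is the sign of a quadratic, and a quadratic is a sum of $n$ functions of one linear form each. So shallow networks might classify all GMMs cheaply, or they might need $e^{\Omega(n)}$ nodes. We show that, for the losses used to train classifiers, neither is true. The correct exponent is $\sqrt n$.

### 1.1 Background

Most depth separations concern $L_2$ approximation, and many assume bounded weights. Classification without weight bounds has an additional difficulty. The hinge and logistic losses do not penalize a large output of the correct sign, so small risk gives no control of the $L_2$ norm of the network. Our results are the following.

- A hinge-loss lower bound for predictors of low rank, with no assumption on their norm (Lemma 2). It also answers a question of Kamath, Montasser and Srebro (2020).
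- A GMM that two hidden layers classify with $O(n)$ nodes (Theorem 1), but on which one hidden layer needs $e^{\Omega(\sqrt n)}$ nodes to improve on a constant, under any convex loss (Theorem 2).
- A separation in misclassification probability for ReLU networks with integer weights (Corollary 2).
- A shallow ReLU network with $\exp(\sqrt n\,\mathrm{polylog}(nk))$ nodes and nearly optimal risk, for every well-conditioned GMM with $k$ components (Theorem 3).

### 1.2 Notations

We write $|x|$ for the Euclidean norm and $t_+=\max(t,0)$. The operator and Frobenius norms are $\|A\|_{\rm op}$ and $\|A\|_F$. The letter $Z$ denotes a standard Gaussian vector in $\mathbb R^n$, independent of everything else. Positive constants $c,C$ may change from line to line. They are absolute, except in Appendices C and D, where they may depend on the conditioning parameter $\kappa$.

### 1.3 Neural networks and activation functions

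A *shallow network* (SNN) with $N$ nodes is a function

$$f(x)=\sum_{i=1}^N h_i(\langle w_i,x\rangle),\qquad |w_i|=1, \tag{1}$$

where each $h_i:\mathbb R\to\mathbb R$ is Borel and each summand is integrable under the data distribution. Scales, biases and output coefficients are absorbed into the $h_i$ and are unrestricted. In a *ReLU SNN*, the nodes have the form $a_i(\langle w_i,x\rangle+b_i)_+$, and an output bias is allowed.

### 1.4 GMMs and their optimal risk

A labeled GMM draws an index $J$ from $k$ values with probabilities $\alpha_j>0$. Given $J=j$, it draws $X$ from $P_j=\mathcal N(\mu_j,\Sigma_j)$, which has density $p_j$. The label $Y\in\{\pm1\}$ is a function of $J$. We write $P$ and $p$ for the law and density of $X$. The GMM is *$\kappa$-conditioned* if, after a common rescaling, $I\preceq\Sigma_j\preceq\kappa I$ for all $j$. Jalali et al. make the same assumption. The means and the mixing weights are arbitrary.

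For a loss $\ell:\mathbb R\to[0,\infty)$, the risk of $f$ is $\mathcal R_\ell(f)=\mathrm E\,\ell(Yf(X))$. Its infimum over measurable $f$ is $\mathcal R_\ell^*$. The *standard losses* are the hinge loss $(1-t)_+$, the logistic loss $\log(1+e^{-t})$ and the square loss $(1-t)^2$. The *error* of $f$ is the probability of a mistake when we predict $+1$ exactly where $f>0$.

Our hard instance is the *alternating mixture* $\mathcal M(n,m,q)$. For positive integers with $2m\le q\le\sqrt n$, it is defined by

$$J\sim\mathrm{Binomial}(m,\tfrac12),\qquad Y=(-1)^J,\qquad X\mid J\sim\mathcal N\big(0,(3+2J/q)I\big).$$

It has $m+1$ components, equally likely classes, and variances in $[3,4]$.

## 2 Connection between classification and rank

Among convex losses, it suffices to prove lower bounds for the hinge loss.

**Lemma 1.** *If $\ell\ge0$ is convex and $\ell(0)>0$, there is $\lambda\in\mathbb R$ such that $\mathcal R_\ell(f)\ge\ell(0)\,\mathcal R_{\rm hinge}(\lambda f)$ for all $f$.*

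*Proof.* Write a supporting line at $0$ as $\ell(0)(1-\lambda t)$. Since $\ell\geq0$, we have $\ell(t)\ge\ell(0)(1-\lambda t)_+$. ∎

A kernel $K$ has *rank at most $R$* if $K(u,v)=\langle\varphi(u),\psi(v)\rangle$ for measurable maps $\varphi,\psi$ into $\mathbb R^R$.

**Lemma 2.** *Let $U\sim\mu$, $V\sim\nu$ and $Y\in\{\pm1\}$ be jointly distributed, and let $\beta,\gamma>0$. Suppose that the law of $(U,V)$ is at least $\beta\,\mu\otimes\nu$, and that*

$$|\mathrm E[Ya(U)b(V)]|\le\gamma\|a\|_{L_2(\mu)}\|b\|_{L_2(\nu)}\quad\text{for all }a,b.$$

*Then every kernel $K$ of rank at most $R$ satisfies*

$$\mathrm E\,(1-YK(U,V))_+\ge1-14R^{5/6}(\gamma/\beta)^{1/3}.$$

The proof is in Appendix A. It shrinks a small fraction of the rows and columns of $K$ until the supremum of $K$ is controlled by its mean absolute value.

**Remark 1.** Kamath et al. (2020, Section 4.2.1) asked whether the statistical query dimension bounds from below the number of features needed for small hinge loss. Lemma 2 shows that it does.

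Let $\chi_1,\dots,\chi_t$ be $\pm1$-valued functions whose pairwise correlations under $\mu$ are at most $1/t$ in absolute value. Take $V$ uniform on $\{1,\dots,t\}$ and independent of $U$, and put $Y=\chi_V(U)$. The Gram matrix of the $\chi_j$ has norm at most $2$, so we may take $\beta=1$ and $\gamma=\sqrt{2/t}$. Hence any feature map that attains average hinge risk at most $\epsilon<1$ on the $\chi_j$ has dimension

$$R\ge\big((1-\epsilon)/14\big)^{6/5}(t/2)^{1/5}.$$

By averaging, the same holds for random feature maps.

## 3 Sufficiency of two hidden layers

**Theorem 1.** *For $\mathcal M(n,m,q)$ there is an event $\mathcal G$ of probability at least $1-2e^{-cn/q^2}$ with the following properties.*

1. *Some ReLU network with two hidden layers, $O(n^2)$ nodes, and integer weights and biases of size $O(n^2)$, takes values in $[-1,1]$ and equals $Y$ on $\mathcal G$.*
2. *For every $\epsilon>0$, some sigmoid network with two hidden layers and $2n+m$ nodes takes values in $[-1,1]$ and is within $\epsilon$ of $Y$ on $\mathcal G$.*

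*Proof.* Put $c_j=nq(3q+2j)$, and let $\mathcal G$ be the event $\big|q^2|X|^2-c_J\big|\le nq/4$. The chi-squared tail bound gives its probability. On $\mathcal G$, all coordinates of $X$ lie in $[-3\sqrt n,3\sqrt n]$.

The function $\phi(z)=|z|+2\sum_{b=1}^{\lceil3q\sqrt n\rceil}(|z|-b)_+$ interpolates $z^2$ at the integers in the relevant range, with error at most $1/4$. The first layer computes $S=\sum_a\phi(qx_a)$, so $|S-c_J|\le nq/2$ on $\mathcal G$. Let $b_j=c_j-nq$ be the midpoint of $c_{j-1}$ and $c_j$. The output

$$1+\sum_{j=1}^m(-1)^j\big[(S-b_j+1)_+-(S-b_j-1)_+\big]$$

proves the first claim.

For the second claim, an affine combination of two sigmoid nodes approximates $z^2$ arbitrarily well on a bounded interval, by taking a second difference (Lin et al., 2017; Jalali et al., 2019). Use this in place of $\phi$, and replace the $j$-th bracket by $2/(1+e^{-\Lambda(S-b_j)})$ with $\Lambda$ large. These terms decrease in $j$, so the alternating sum stays in $[-1,1]$. ∎

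In particular, take $q=\lfloor c_0\sqrt n\rfloor$ with $c_0$ a small constant. Then $O(n)$ nodes bring the error and each standard risk below any prescribed positive constant. For the logistic loss, we multiply the output by a large constant.

## 4 Size of an SNN for classifying the alternating mixture

**Theorem 2.** *Let $\ell\geq 0$ be any convex loss. On $\mathcal M(n,m,q)$, every SNN $f$ with $N$ nodes satisfies*

$$\mathcal R_\ell(f)\ge\ell(0)\left(1-400\,nN\Big(\frac{2m}{q}\Big)^{m/3}-3e^{-n/2}\right).$$

The number $\ell(0)$ is the risk of the best constant predictor.

*Proof.* By Lemma 1 we may take $\ell$ to be the hinge loss. We may also assume $\mathcal R_\ell(f)\le1$.

*Splitting the input.* Given $J$, let $U,V$ be jointly Gaussian standard vectors with $\mathrm E[UV^T\mid J]=(J/q)I$. Then $(U+V+Z,Y)$ has the law of $(X,Y)$. Each of $U,V$ is standard Gaussian, and they are independent given $J=0$. So the first hypothesis of Lemma 2 holds with $\beta=2^{-m}$.

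Let $a_d,b_d$ be the Hermite components of degree $d$ of $a,b$. Mehler's formula gives

$$\mathrm E[Ya(U)b(V)]=\sum_{d\ge0}\mathrm E\big[(-1)^J(J/q)^d\big]\,\langle a_d,b_d\rangle .$$

For $d<m$ the coefficient vanishes, since it is an $m$-th difference of a polynomial of degree $d$. For $d\ge m$ it is at most $(m/q)^m$ in absolute value. So the second hypothesis holds with $\gamma=(m/q)^m$.

*Smoothing the network.* The components $j=0,1$ have opposite labels, and both satisfy

$$\alpha_jp_j(x)\ge2^{-m}(8\pi)^{-n/2}e^{-|x|^2/4}.$$

Since $|f|\le(1-f)_++(1+f)_+$, the assumption $\mathcal R_\ell(f)\le1$ gives

$$\int|f(x)|e^{-|x|^2/4}\,dx\le2^m(8\pi)^{n/2}.$$

Define $F(z)=\mathrm E f(z+Z)$. For $z\in\mathbb C^n$ we have

$$\Big|e^{-\sum_a(x_a-z_a)^2/2}\Big|\le e^{-|x|^2/4+|z|^2/2}.$$

Hence $F$ extends to an entire function with

$$|F(z)|\le2^{m+n}e^{|z|^2/2}. \tag{2}$$

By Jensen's inequality, $\mathrm E(1-YF(U+V))_+\le\mathcal R_\ell(f)$. Moreover, $F(z)=\sum_iH_i(\langle w_i,z\rangle)$, where $H_i(t)=\mathrm E\,h_i(t+Z_1)$. Each $H_i$ is entire, by the integrability assumed in (1).

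*Reducing the rank.* Let $F_D$ be the Taylor polynomial of $F$ at zero of degree $D=50n$. For real $z$ with $|z|\le4\sqrt n$, apply Cauchy's estimate to $\zeta\mapsto F(\zeta z)$ on the circle $|\zeta|=2$. By (2),

$$|F(z)-F_D(z)|\le2^{2n}e^{32n}2^{-D}\le e^{-n/2}.$$

This estimate involves only the sum $F$, so cancellations between large nodes do not affect it.

Taylor truncation is linear, so $F_D$ is a sum of $N$ univariate polynomials of degree at most $D$ in the forms $\langle w_i,z\rangle$. By the binomial theorem, the kernel

$$K(u,v)=F_D(u+v)\,\mathbf 1\{|u|\le2\sqrt n\}\,\mathbf 1\{|v|\le2\sqrt n\}$$

has rank at most $N(D+1)\le51nN$. Since $\Pr(|U|>2\sqrt n)\le e^{-n/2}$,

$$\mathrm E(1-YK(U,V))_+\le\mathcal R_\ell(f)+3e^{-n/2}.$$

By Lemma 2, the left side is at least $1-14(51nN)^{5/6}(2m/q)^{m/3}$. This proves the theorem. ∎

**Corollary 1.** *Fix $c_0\in(0,1]$, and let $q=\lfloor c_0\sqrt n\rfloor$ and $m=\lfloor q/16\rfloor$. On $\mathcal M(n,m,q)$, every SNN with at most $2^{m/2}$ nodes has risk at least $\ell(0)(1-e^{-\Omega(\sqrt n)})$ under every convex loss $\ell\ge 0$.*

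This follows from $(2m/q)^{m/3}\le2^{-m}$. With the same $q$ and a fixed number $k=m+1$ of components, Theorem 2 shows that reducing the risk by a constant factor takes $\Omega(n^{(k-7)/6})$ nodes. So no single polynomial in $n$ suffices for all fixed $k$.

Theorem 2 also bounds the misclassification probability of networks with finite precision.

**Corollary 2.** *Let $m=\lfloor n^{1/3}\rfloor$ and $q=16m$, with $n$ large. On $\mathcal M(n,m,q)$, the ReLU network of Theorem 1 has error at most $2e^{-cn^{1/3}}$. Every ReLU SNN with $N\le2^{m/2}$ nodes, and with integer weights and biases bounded by $W\ge1$, has error at least $c(nNW)^{-4}$. Matching the deep network therefore requires $NW\ge e^{\Omega(n^{1/3})}$.*

The proof is in Appendix B.

## 5 Sufficiency of $\exp(\sqrt n\,\mathrm{polylog}\,n)$ nodes

One might expect GMMs with general means and covariances to be much harder than the alternating mixture. Up to logarithms in the exponent, they are not.

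**Theorem 3.** *Consider any $\kappa$-conditioned GMM with $k$ components, any standard loss $\ell$, and any $\epsilon\in(0,1/2)$. There is a ReLU SNN $f$ with at most*

$$\exp\Big(\sqrt n\,\big(C_\kappa\log(2nk)/\epsilon\big)^{91}\Big)$$

*nodes such that $\mathcal R_\ell(f)\le\mathcal R_\ell^*+\epsilon$.*

The excess error of $f$ is at most its excess hinge risk (Zhang, 2004). So the same number of nodes comes within $\epsilon$ of the Bayes error. In particular, the $e^{\Omega(n)}$ bound of Jalali et al. for densities does not extend to classification at fixed accuracy.

The proof is in Appendix D, with supporting lemmas in Appendix C. It has the following steps.

- Adding noise of variance $1/\mathrm{polylog}$ to every coordinate loses little information about $J$. This gives a nearly optimal score $\sum_ig_i$, with $g_i$ concentrated near component $i$.
- Under $P_i$, the function $g_i$ is very close to a polynomial of polylogarithmic degree. This polynomial may be huge on other components, so it must be cut off.
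- The cutoff is a conjunction of polynomially many tests. Each test thresholds a sum of bounded univariate features whose range is $\sqrt n\,\mathrm{polylog}$. This is the source of the exponent $\sqrt n$.
- The conjunction is replaced by a random polynomial of polylogarithmic degree in the tests. The usual failure probability of such a polynomial is too large to offset its size when it fails. We choose the polynomial for a much noisier distribution, and hypercontractivity then makes failure sufficiently rare under the true one.
- The resulting function has a small Fourier norm, so sampling its frequencies gives an SNN.

Theorem 1, Corollary 1 and Theorem 3 together determine the exponent.

**Corollary 3.** *Fix a standard loss, $\epsilon\in(0,1/4]$, $\kappa\ge4/3$ and $b\ge1$. Let $N^*(n)$ be the least $N$ such that every $\kappa$-conditioned GMM in $\mathbb R^n$ with at most $n^b$ components has an $N$-node SNN with excess risk at most $\epsilon$. Then*

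$$\Omega(\sqrt n)\le\log N^*(n)\le\sqrt n\,(\log n)^{O(1)}.$$

*This holds both for ReLU nodes and for nodes with arbitrary activation functions.*

## 6 Related work

Eldan and Shamir (2016) separated one hidden layer from two in $L_2$, with unrestricted weights, under a specially constructed heavy-tailed density. Venturi et al. (2022) extended their method. Daniely (2017) and Safran, Reichman and Valiant (2025) obtained separations on compact domains under exponential weight bounds. Bortolotto, Ganacim and Oliveira (2026) treat an oscillating radial function under the Gaussian measure, again in $L_2$ and with bounded weights.

Telgarsky (2016) and Safran (2026) allow unrestricted weights and greater depths. Their instances have exponentially separated scales, and their arguments use the piecewise structure of the activation. Malach et al. (2021) study separations in which the smaller class cannot improve on the trivial hinge risk. We know of no earlier separation of that kind for GMMs, or for arbitrary weights and activations together.

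On the positive side, Safran, Eldan and Shamir (2019) approximate Lipschitz radial functions by SNNs, and Zhou and Huo (2024) bound the excess risk of deep networks on GMMs. Gatmiry, Kelner and Lee (2024) and Chen, Kontonis and Shah (2024) approximate the score of a GMM by piecewise polynomials. Our local polynomials are in that spirit. The additional task here is to join the pieces within one hidden layer.

Several of our tools have earlier sources. Martens et al. (2013) brought communication complexity to bear on shallow networks. Combining a spectral bound with domination of a product measure follows Razborov and Sherstov (2010) and Sherstov (2011). The weights in Appendix A solve a regularized form of the scatter equation of Maronna (1976), and play the role of Forster's (2002) transform or of outlier removal (Dunagan and Vempala, 2004). The random polynomial for a conjunction comes from Valiant and Vazirani (1986) and Aspnes et al. (1994). The final sampling step is Maurey's argument, as used by Barron (1993).

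## 7 Remarks and conclusion

A second hidden layer reduces the cost of classifying some GMMs from $e^{\Omega(\sqrt n)}$ nodes to $O(n)$. Up to logarithms in the exponent, no well-conditioned GMM of polynomial size is harder for one hidden layer. These statements concern representation, and say nothing about whether training finds the networks. We have not tried to optimize the exponent $91$.

The upper bound holds for the misclassification probability as well as for the standard losses. The matching lower bound is proved for convex losses only. For the misclassification probability, Corollary 2 requires finite precision and a small target error. We have not ruled out that the sign of a small SNN with real weights has small constant error on the alternating mixture. By Theorem 2, such a network would have essentially no advantage over a constant under any convex loss, however its output is scaled.

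## Appendices

### A Proof of Lemma 2

**Lemma 3.** *Let $\varphi$ be a bounded measurable map from a probability space into $\mathbb R^R$. Let $\tau\in(0,1)$, $\lambda>0$ and $T=R/\tau$. There is a weight $a$ with values in $[0,1]$ and $\Pr(a<1)\le\tau$ such that, for every $w\in\mathbb R^R$, the function $g=a\langle w,\varphi\rangle$ satisfies*

$$\sup|g|\le T\,\mathrm E|g|+\sqrt{T\lambda}\,|w|.$$

*Proof.* For $G\succ0$, put $a_G^2=\min\{1,T/\varphi^TG^{-1}\varphi\}$, with $a_G=1$ where $\varphi=0$. The map

$$G\mapsto\lambda I+\mathrm E[a_G^2\varphi\varphi^T]$$

is continuous, and sends the compact convex set $\{\lambda I\preceq G\preceq\lambda I+\mathrm E\varphi\varphi^T\}$ into itself. By Brouwer's theorem it has a fixed point $G$. Let $a=a_G$.

Multiplying the fixed-point equation by $G^{-1}$ and taking traces gives

$$R\ge\mathrm E\min\{\varphi^TG^{-1}\varphi,T\}\ge T\Pr(a<1).$$

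By Cauchy–Schwarz,

$$g^2\le T\,w^TGw=T\lambda|w|^2+T\,\mathrm Eg^2\le T\lambda|w|^2+T\sup|g|\cdot\mathrm E|g|.$$

Solving this quadratic inequality for $\sup|g|$ gives the claim. ∎

We now prove Lemma 2. Write $K=\langle\varphi,\psi\rangle$. We may assume that $\varphi$ and $\psi$ are bounded, because setting them to zero where they are very large increases the hinge risk by an arbitrarily small amount.

Put $\tau=R^{5/6}(\gamma/\beta)^{1/3}$. There is nothing to prove unless $\tau<1/14$. Apply Lemma 3 to $\varphi$ and to $\psi$, with $\lambda$ so small that $\sqrt{T\lambda}\,|\varphi|\le1$ and $\sqrt{T\lambda}\,|\psi|\le1$ everywhere. Call the weights $a$ and $b$, and put $K'(u,v)=a(u)b(v)K(u,v)$. Using Lemma 3 in one variable and then in the other gives

$$\sup|K'|\le1+T+T^2\|K'\|_{L_1(\mu\otimes\nu)}.$$

Let $S=\mathrm E|K'(U,V)|$. Then $S\ge\beta\|K'\|_{L_1(\mu\otimes\nu)}$ and $\beta\le1$, so $\sup|K'|\le2T^2(1+S)/\beta$.

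The singular value decomposition of $K'$ has at most $R$ terms. Its singular values sum to at most $\sqrt R\,\|K'\|_{L_2(\mu\otimes\nu)}$. Applying the correlation hypothesis to each term gives

$$|\mathrm E[YK']|\le\gamma\sqrt R\,\sup|K'|\le2\tau(1+S). \tag{3}$$

Let $H$ and $H'$ be the hinge risks of $K$ and $K'$. We have $K'=K$ with probability at least $1-2\tau$, and $(1-YK')_+\le1+(1-YK)_+$ always. So $H'\le H+2\tau$, and we are done if $H'>1$. Otherwise,

$$S=\mathrm E[YK']+2\,\mathrm E(-YK')_+\le2\tau(1+S)+2,$$

which gives $S\le5$. Then (3) gives $H'\ge1-\mathrm E[YK']\ge1-12\tau$. Hence $H\ge1-14\tau$. ∎

### B Proof of Corollary 2

Let $f$ be the SNN, let $e_f$ be its error, and put $t=1/(8n(N+1))$. On each open linear piece, $f$ is affine with integer coefficients. So at almost every point where $0<f<t$, some partial derivative has absolute value at least $1$.

On an axis-parallel line, $f$ has at most $N+1$ pieces. Given $J$, the coordinates of $X$ are independent, with densities at most $1$. Therefore

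$$\Pr(0<f(X)<t)\le n(N+1)t=1/8.$$

Put $g=2f/t-1$. Where $0<f<t$, the hinge loss of $g$ is at most $2$. At all other correctly classified points it is zero. Also $\|f\|_{L_2(P)}\le4\sqrt n\,NW^2$. Theorem 2 and Cauchy–Schwarz now give

$$\tfrac12\le\mathcal R_{\rm hinge}(g)\le\tfrac14+C\sqrt{e_f}\;n^{3/2}N^2W^2 .$$

This is the lower bound. The statement about the deep network is Theorem 1. ∎

### C Lemmas supporting Theorem 3

We first record three facts about Gaussians with covariances between $I$ and $(\kappa+1)I$. Put

$$\Delta_{ij}^2=|\mu_i-\mu_j|^2+\|\Sigma_i-\Sigma_j\|_F^2.$$

First, let $\lambda_a$ be the eigenvalues of $\Sigma_i^{-1}\Sigma_j$. The Bhattacharyya formula reads

$$-\log\int\sqrt{p_ip_j}=\tfrac14(\mu_i-\mu_j)^T(\Sigma_i+\Sigma_j)^{-1}(\mu_i-\mu_j)+\tfrac12\sum_a\log\frac{1+\lambda_a}{2\sqrt{\lambda_a}}.$$

Each logarithm in the sum is at least $c(\lambda_a-1)^2$. Together with Jensen's inequality, this gives

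$$\int\min(p_i,p_j)\le e^{-c\Delta_{ij}^2},\qquad \mathrm{KL}(P_i\|P_j)\ge c\Delta_{ij}^2. \tag{4}$$

Second, with $v=x-\mu_i$,

$$\log\frac{p_j(x)}{p_i(x)}=-\mathrm{KL}(P_i\|P_j)+v^TA_jv-\mathrm{tr}(A_j\Sigma_i)+b_j^Tv, \tag{5}$$

where $A_j=(\Sigma_i^{-1}-\Sigma_j^{-1})/2$ and $b_j=\Sigma_j^{-1}(\mu_j-\mu_i)$. These satisfy $\|A_j\|_{\rm op}\le1$, $\|A_j\|_F\le\Delta_{ij}$ and $|b_j|\le\Delta_{ij}$.

Third, for $\xi\sim\mathcal N(0,\Sigma)$, the Hanson–Wright inequality and the Gaussian tail bound give

$$\Pr\big(|\xi^TA\xi-\mathrm{tr}(A\Sigma)+b^T\xi|>z\big)\le4\exp\Big(-c\min\Big\{\frac{z^2}{\|A\|_F^2+|b|^2},\frac z{\|A\|_{\rm op}}\Big\}\Big). \tag{6}$$

In the next two lemmas, $X$ follows a $k$-component GMM with $I\preceq\Sigma_j\preceq\kappa I$.

**Lemma 4.** *Let $0<\eta\le1$ and $X'=X+\sqrt\eta Z$. Let $\pi(X)$ and $\pi'(X')$ be the posterior distributions of $J$ given $X$ and given $X'$. Then*

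$$\mathrm E\|\pi(X)-\pi'(X')\|_1\le C\sqrt\eta\,\log(2k).$$

*Proof.* Let $\mathcal I(s)$ be the mutual information between $J$ and $X+\sqrt sZ$. In the calculation of $\mathcal I'(s)$, densities and posteriors refer to $X+\sqrt sZ$. Adding noise does not change $\Delta_{ij}$.

Put $D_{ij}=|\nabla\log(p_j/p_i)|$. De Bruijn's identity and the formula $\nabla\log p=\sum_j\pi_j\nabla\log p_j$ give

$$-\mathcal I'(s)=\frac12\int\Big(\sum_j\pi_j|\nabla\log p_j|^2-|\nabla\log p|^2\Big)p=\frac14\sum_{i,j}\int\pi_i\pi_jD_{ij}^2\,p .$$

For any $\lambda>0$, the regions $\{D_{ij}\le\lambda\}$ contribute at most $\lambda^2$ in total.

Fix a pair with $\Delta=\Delta_{ij}>0$. By (5), under $P_i$ the variable $D_{ij}$ is the norm of a Gaussian vector with second moment at most $C\Delta^2$. Hence

$$\int_{D_{ij}>\lambda}D_{ij}^4\,p_i\le C\Delta^4e^{-c\lambda^2/\Delta^2}.$$

Since $\pi_i\pi_jp\le\min(p_i,p_j)$, Cauchy–Schwarz and (4) give

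$$\int_{D_{ij}>\lambda}\pi_i\pi_jD_{ij}^2\,p\le C\Delta^2e^{-c\Delta^2-c\lambda^2/\Delta^2}\le Ce^{-c\lambda}.$$

Taking $\lambda=C\log(2k)$ yields $-\mathcal I'(s)\le C\log^2(2k)$.

Finally, $J\to X\to X'$ is a Markov chain, so $\mathrm E\,\mathrm{KL}(\pi(X)\|\pi'(X'))=\mathcal I(0)-\mathcal I(\eta)$. Pinsker's inequality finishes the proof. ∎

For the next lemma, fix $K\ge2$ and $r>0$, and put $H=\lceil\log_2K\rceil$ and $s=r/(4H)$. A *probe* is a pair $(S,\theta)$, where $S$ is a set of coordinates and $r\le\theta\le2r-s$. It *isolates* a vector $y$ if exactly one $a\in S$ has $y_a>\theta$, and that coordinate satisfies $y_a\ge\theta+s$.

**Lemma 5.** *Let $\sigma>0$ and $t\ge2\log(4k)$. Let $\phi,\phi'$ be measurable maps from $\mathbb R^n$ into a common space of dimension at most $K$. Suppose that, for all $x$ in a measurable set $\Omega$,*

$$\Pr\big(\|\phi'(x+\sigma Z)-\phi(x)\|_\infty\le s\big)\ge1/2.$$

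*Then there is a list of $M=\lceil32H^2t\rceil$ probes such that*

$$\Pr\big(X\in\Omega,\ \max_a\phi_a(X)\ge2r,\ \text{no listed probe isolates }\phi(X)\big)\le e^{-\sigma^2t/(4\kappa)}.$$

*Proof.* Say that a probe *robustly isolates* $y$ if it isolates every vector within $\ell_\infty$ distance $s$ of $y$.

Draw a random probe as follows. Choose $h\in\{0,\dots,H-1\}$ and $b\in\{1,\dots,H+1\}$ uniformly. Put $\theta=r+(3h+1)s$, and include each coordinate in $S$ independently with probability $2^{-b}$.

Suppose that $\max_ay_a\ge2r-s$, and let $n_h=\#\{a:y_a\ge r+3hs\}$. Then $K\ge n_0\ge\dots\ge n_H\ge1$. So some $h<H$ has $n_h\le2n_{h+1}$, and some $b$ has $2n_h\le2^b<4n_h$.

For this choice, consider the event that $S$ contains exactly one of the $n_h$ counted coordinates, and that this coordinate is also counted by $n_{h+1}$. It has probability

$$n_{h+1}2^{-b}(1-2^{-b})^{n_h-1}\ge1/16,$$

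and it implies robust isolation. So a random probe robustly isolates $y$ with probability at least $1/(32H^2)$.

Draw $M$ independent probes. Let $\mathcal B$ be the set of points $x'$ such that $\max_a\phi'_a(x')\ge2r-s$ and no listed probe robustly isolates $\phi'(x')$. Each point lies in $\mathcal B$ with probability at most $e^{-t}$. By averaging, we can fix a list with

$$\Pr(X+\sigma Z\in\mathcal B\mid J=j)\le ke^{-t}\quad\text{for every }j.$$

Let $\mathcal E$ be the set of $x$ described in the conclusion, and put $u(x)=\Pr(x+\sigma Z\in\mathcal B)$. The hypothesis gives $u\ge1/2$ on $\mathcal E$.

Given $J=j$, work in an eigenbasis of $\Sigma_j$. The coordinates of $X$ and $X+\sigma Z$ then form independent Gaussian pairs, with squared correlations at most $\kappa/(\kappa+\sigma^2)$. Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) states that the noise operator with correlations at most $\rho$ is a contraction from $L_2$ to $L_{1+\rho^{-2}}$. With $\omega=2+\sigma^2/\kappa$, we get

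$$\tfrac12P_j(\mathcal E)^{1/\omega}\le\|u\|_{L_\omega(P_j)}\le(ke^{-t})^{1/2}.$$

Thus $P_j(\mathcal E)\le(4ke^{-t})^{\omega/2}\le e^{-t\omega/4}$ for every $j$. ∎

### D Proof of Theorem 3

Rescale so that $I\preceq\Sigma_j\preceq\kappa I$. Let $L=\lceil C_0\log(2nk)/\epsilon\rceil$, where $C_0$ is large compared with all other constants. Put

$$\eta=L^{-4},\quad\sigma=L^6,\quad r=L^{14},\quad t=L^{24},\quad d=L^{33},\quad\gamma=e^{-L^{35}},\quad K=3nk.$$

The quantities in Lemma 5 then satisfy $s\ge L^{13}$ and $M\le L^{26}$. Also put $B=K^{2M}$, so that $B\le e^{L^{27}}$.

For a function $F(x)=\int e^{\mathrm i\langle\xi,x\rangle}d\nu(\xi)$, define

$$\|F\|_{\mathcal A}=\int(1+|\xi|)\,d|\nu|(\xi).$$

This norm dominates the supremum norm, is submultiplicative, and is invariant under translations. For a unit vector $u$, the norm of $x\mapsto\psi(\langle u,x\rangle)$ equals the one-dimensional norm of $\psi$.

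**Smoothing the optimal score.** Consider the least conditional risk of a standard loss, as a function of the probability $z$ that $Y=1$. It is $2\min(z,1-z)$, the binary entropy, or $4z(1-z)$. All three are $\frac12$-Hölder. By Lemma 4, the optimal risk given $X'=X+\sqrt\eta Z$ is therefore at most $\mathcal R_\ell^*+\epsilon/4$.

Let $G$ be an optimal score given $X'$, clipped to $[-L,L]$. Clipping costs at most $e^{-L}$. Define

$$g_i(x)=\mathrm E\big[(\pi_i'G)(x+\sqrt\eta Z)\big],\qquad g(x)=\sum_ig_i(x)=\mathrm E\,G(x+\sqrt\eta Z).$$

Then $|g_i|\le L$, and Jensen's inequality gives $\mathcal R_\ell(g)\le\mathcal R_\ell^*+\epsilon/2$. For each standard loss, it now suffices to approximate $g$ within $\epsilon/10$ in $L_2(P)$.

We will construct real functions $F_i$ with

$$\|F_i-g_i\|_{L_2(P)}\le\frac\epsilon{30k},\qquad\|F_i\|_{\mathcal A}\le e^{\sqrt nL^{90}}. \tag{7}$$

Fix $i$, translate so that $\mu_i=0$, and write $\Delta_j=\Delta_{ij}$.

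**A local polynomial.** Under $P_i$, in an eigenbasis of $\Sigma_i$, the coordinates of $X$ and $X'$ have correlations at most $\sqrt{\kappa/(\kappa+\eta)}\le e^{-c\eta}$. Let $h$ be the Hermite truncation of $g_i$ at degree $d$, relative to $P_i$. By Mehler's formula,

$$\|h-g_i\|_{L_2(P_i)}\le Le^{-c\eta d}=Le^{-cL^{29}}. \tag{8}$$

Fix a smooth compactly supported $\chi_0$ with $\chi_0(z)=z$ on $[-2,2]$, and put $\chi(z)=r\chi_0(z/r)$. Then $\chi(z)=z$ on $[-2r,2r]$ and $\|\chi\|_{\mathcal A}\le Cr$. Define $\tilde h(x)=h(\chi(x_1),\dots,\chi(x_n))$.

The polynomial $h$ has at most $(n+1)^d$ orthonormal Hermite terms, each with coefficient at most $L$. In whitened coordinates, the absolute coefficients of each Hermite polynomial sum to at most $d^d$. Each whitened coordinate is a linear form in $x$ whose absolute coefficients sum to at most $\sqrt n$. Therefore

$$\|\tilde h\|_{\mathcal A}\le L(Cndr)^{2d}\le e^{L^{34}}. \tag{9}$$

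**Tests for component $i$.** With $A_a,b_a$ as in (5), put $\bar A_a=A_a/(r+\Delta_a)$ and $\bar b_a=b_a/(r+\Delta_a)$. Then

$$\|\bar A_a\|_F\le1,\qquad|\bar b_a|\le1,\qquad\|\bar A_a\|_{\rm op}\le1/r.$$

The $k$ *quadratic tests* are

$$\phi_a(x)=x^T\bar A_ax-\mathrm{tr}(\bar A_a\Sigma_i)+\bar b_a^Tx.$$

The *linear tests* are the functions $|\langle u,x\rangle|$. Here $u$ ranges over the standard basis, an orthonormal eigenbasis of each $A_a$, and the directions of the nonzero means. There are at most $K$ linear tests.

Let $\mathcal C_1$ be the set where all tests are at most $r$. Let $\mathcal C_2\supseteq\mathcal C_1$ be the set where all tests are less than $2r$. On $\mathcal C_2$, (4) and (5) give $\log(p_j/p_i)\le-c\Delta_j^2+2r(r+\Delta_j)\le Cr^2$ for every $j$. Hence

$$p\le e^{CL^{28}}p_i\quad\text{on }\mathcal C_2. \tag{10}$$

We also claim that

$$\|g_i\mathbf 1_{\mathcal C_1^c}\|_{L_2(P)}\le e^{-cL^{28}}. \tag{11}$$

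Consider a component $j$, and let $p_j'$ be its density after adding the noise $\sqrt\eta Z$.

If $\Delta_j\ge r/6$, then (4) gives

$$\alpha_j\int g_i^2\,dP_j\le L^2\int\pi_i'\,\alpha_jp_j'\le L^2\int\min(p_i',p_j')\le L^2e^{-cr^2}.$$

If $\Delta_j<r/6$, the mean of $\phi_a$ under $P_j$ is

$$\mathrm{tr}\big(\bar A_a(\Sigma_j-\Sigma_i)\big)+\mu_j^T\bar A_a\mu_j+\bar b_a^T\mu_j\le r/2.$$

The centered test has the form in (6), with linear coefficient $2\bar A_a\mu_j+\bar b_a$ of norm at most $2$. So $P_j(\phi_a>r)\le4e^{-cr^2}$. The same bound holds for the linear tests. Summing over tests and components proves (11).

**Choosing the probes.** Apply Lemma 5 to the linear tests, with $\phi'=\phi$ and $\Omega=\mathbb R^n$. Its hypothesis holds because $\max_u\sigma|\langle u,Z\rangle|\le s$ with probability at least $1/2$.

Apply it again to the quadratic tests, with

$$\phi_a'=\phi_a-\sigma^2\,\mathrm{tr}\bar A_a,\qquad\Omega=\{x:|\bar A_ax|\le\sigma\text{ for all }a\}.$$

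In this case

$$\phi_a'(x+\sigma Z)-\phi_a(x)=\sigma(2\bar A_ax+\bar b_a)^TZ+\sigma^2(Z^T\bar A_aZ-\mathrm{tr}\bar A_a).$$

For $x\in\Omega$, (6) shows that with probability at least $1/2$ all these differences are at most $C\sigma^2\log(2k)\le s$ in absolute value. In both applications, the failure event has probability at most $e^{-L^{36}/(4\kappa)}\le\gamma$.

We add a third failure event: all linear tests are less than $2r$, but $X\notin\Omega$. We bound its probability under $P_j$ in two cases.

- If $|\mu_j|\ge\sigma r/2$, the linear test along $\mu_j$ is less than $2r$ with probability at most $e^{-c\sigma^2r^2}$.
- Otherwise, $|\bar A_a\mu_j|\le\sigma/2$ for every $a$. The function $|\bar A_a(x-\mu_j)|$ is $(1/r)$-Lipschitz and has mean at most $\sqrt\kappa$. By Gaussian concentration, it exceeds $\sigma/2$ with probability at most $e^{-c\sigma^2r^2}$.

Since $\sigma^2r^2=L^{40}$, the union $\mathcal E$ of the three failure events satisfies $P(\mathcal E)\le3\gamma$.

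**The cutoff.** For a probe $(S,\theta)$ of the first list, let $T_\theta:\mathbb R\to[0,1]$ be even, equal to $0$ for $|z|\le\theta$ and to $1$ for $|z|\ge\theta+1$, with a fixed smooth transition. The function $1-T_\theta$ is supported in $[-2r,2r]$ and has a bounded third derivative. Its Fourier transform is therefore at most $Cr/(1+|\xi|^3)$ in absolute value, so $\|T_\theta\|_{\mathcal A}\le Cr$.

For the second list, write $\phi_a$ in the chosen eigenbasis of $A_a$, and replace each coordinate $\langle u,x\rangle$ by $\chi(\langle u,x\rangle)$. Call the result $\tilde\phi_a$. It equals $\phi_a$ whenever all linear tests are less than $2r$. The eigenvalues of $\bar A_a$ and the coordinates of $\bar b_a$ each have $\ell_1$ norm at most $\sqrt n$, so

$$\|\tilde\phi_a\|_{\mathcal A}\le\Lambda:=Cr^2\sqrt n .$$

We use the standard approximation of the sign function (see Gilyén et al., 2019). For $\delta,\gamma\in(0,1/2)$, some polynomial of degree $O(\delta^{-1}\log(1/\gamma))$ is bounded by $1$ on $[-2,2]$ and is within $\gamma$ of the sign on $[-2,2]\setminus(-\delta,\delta)$. After shifting and rescaling, we obtain a polynomial $\tilde T_\theta:[-\Lambda,\Lambda]\to[0,1]$ that is at most $\gamma$ on $[-\Lambda,\theta]$ and at least $1-\gamma$ on $[\theta+1,\Lambda]$. Its degree is

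$$D\le C\Lambda\log(1/\gamma)\le C\sqrt nL^{63}.$$

A polynomial of degree $D$ that is bounded by $1$ on $[-1,1]$ has absolute coefficients summing to at most $C^D$. Since $\|\tilde\phi_a/\Lambda\|_{\mathcal A}\le1$, it follows that $\|\tilde T_\theta(\tilde\phi_a)\|_{\mathcal A}\le C^D$.

Now define

$$Q(x)=\prod_{\text{first list}}\Big(1-\sum_{u\in S}T_\theta(\langle u,x\rangle)\Big)\prod_{\text{second list}}\Big(1-\sum_{a\in S}\tilde T_\theta(\tilde\phi_a(x))\Big).$$

This function has four properties.

- Each factor is at most $K$ in absolute value, so $|Q|\le B$ everywhere.
- On $\mathcal C_1$, no test exceeds any threshold $\theta$, so $|Q-1|\le Mk\gamma$.
- Outside $\mathcal C_2\cup\mathcal E$, we have $|Q|\le Bk\gamma$. Indeed, if a linear test is at least $2r$, an isolating probe of the first list gives a zero factor. Otherwise $\tilde\phi=\phi$, $x\in\Omega$, and some quadratic test is at least $2r$. An isolating probe of the second list then gives a factor of size at most $k\gamma$.
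- By submultiplicativity, $\|Q\|_{\mathcal A}\le e^{C\sqrt nL^{89}}$.

**Accuracy of the product.** Put $F_i=Q\tilde h$. The norm bound in (7) follows from (9) and the last property. Since $\tilde h=h$ on $\mathcal C_2$,

$$F_i-g_i=Q(h-g_i)\mathbf 1_{\mathcal C_2}+(Q\mathbf 1_{\mathcal C_2}-1)g_i+Q\tilde h\,\mathbf 1_{\mathcal C_2^c}.$$

We bound the three terms in $L_2(P)$.

- By (8) and (10), the first is at most $BL\,e^{CL^{28}-cL^{29}}$.
- By (11), the second is at most $MkL\gamma+(B+1)e^{-cL^{28}}$.
- By (9), the third is at most $Be^{L^{34}}(k\gamma+\sqrt{3\gamma})$.

Recall that $B\le e^{L^{27}}$ and $\gamma=e^{-L^{35}}$. The three bounds therefore sum to at most $e^{-L^{27}}\le\epsilon/(30k)$. This proves (7).

**Bounding the number of hidden nodes.** Let $F=\sum_iF_i$ and $A=ke^{\sqrt nL^{90}}$. Then $\|F-g\|_{L_2(P)}\le\epsilon/30$ and $\|F\|_{\mathcal A}\le A$.

Since $F$ is real, it equals $\|F\|_{\mathcal A}$ times an average of functions

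$$\frac{\cos(\langle\xi,x\rangle+\vartheta)}{1+|\xi|}.$$

Each of these has the form $\psi(\langle u,x\rangle)$, where $|u|=1$, $|\psi|\le1$ and $\psi$ is $1$-Lipschitz. Sample $\lceil(30A/\epsilon)^2\rceil$ of them independently. By the variance bound for an empirical mean, some sample approximates $F$ within $\epsilon/30$ in $L_2(P)$.

Put $\delta=\epsilon/(60A)$. For each sampled $\psi$, take a grid of spacing $\delta$ on the $k$ intervals of radius $C\sqrt{\log(1/\delta)}$ around the points $\langle u,\mu_j\rangle$. Interpolate $\psi$ linearly between consecutive grid points, and extend by constants. The interpolant is bounded by $1$, has $L_2(P)$ error at most $2\delta$, and uses at most $Ck/\delta^2$ ReLU nodes.

The resulting SNN is within $\epsilon/10$ of $g$ in $L_2(P)$. It has at most $Ck(A/\epsilon)^4\le e^{\sqrt nL^{91}}$ nodes. ∎
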